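\documentclass[11pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\D}{\mathcal D}
\newcommand{\X}{\mathcal X}
\newcommand{\A}{\mathcal A}
\newcommand{\U}{\mathcal U}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cE}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\M}{\mathfrak M}

\begin{document}
\title{Tuning Without a Validation Set:\\ Online Learning, Stability, and the Limits of Cross-Validation}
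\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cross-validation is commonly used to tune a model that is then fitted on all $n$ observations. Guarantees for this last step usually rest on stability of the fitting algorithm. We determine what any method can guarantee when the algorithm is an arbitrary black box, the data are i.i.d., the loss is bounded, and the benchmark is the expected risk of the best fixed tuning value.

The answer comes from adversarial online learning. For black boxes with a finite set of outputs, of any size, we prove two equivalences. First, the minimax excess risk summed over $T$ consecutive sample sizes equals the minimax regret of a $T$-round online game, and a form of rolling validation is minimax. Second, suppose that the data distribution contains a known fraction $\eta\in[1/n,1/2]$ of noise that we can simulate. Then the minimax excess risk at the single sample size $n$ is the per-round regret of the same game with $T=\lfloor\sqrt{n\eta}\rfloor$, up to absolute constant factors and an additive $2T^{-1/2}$.

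Under this noise condition, with $\eta$ fixed, a class of binary rules on a countable domain with Littlestone dimension $d$ has minimax rate $\min\{1,\sqrt d\,n^{-1/4}\}$. In particular, no method tunes a single threshold consistently over all black boxes. If the method may return any model in place of the full-sample fit, exactly three rates occur for a fixed nontrivial class: $n^{-1/4}$, $n^{-1/6}$, and $1$. For classes of bounded VC dimension and algorithms with leave-one-out $L_1$ stability $\beta\in[32/n,1]$, uniformly over the class, the rate for the full-sample fit is $\min\{\sqrt\beta,\sqrt d\,n^{-1/4}\}$ up to logarithmic factors. The lower bounds are worst-case over sample spaces and losses, and their instances are artificial.
\end{abstract}

\tableofcontents

\section{Introduction}

Before a learning algorithm is deployed, someone has to choose among its variants, set a decision threshold, or decide how to combine several fitted models. The usual recipe makes this choice by cross-validation (CV) and then refits on the entire sample. The same observations therefore determine both the model and its tuning. This article studies how well the task can be done, by CV or by any other method, and how the answer depends on the stability of the algorithm.

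\subsection{Stability and the Refitting Step}

Classical oracle inequalities for CV allow arbitrary algorithms, but compare with candidates trained on a reduced sample \citep{vdv2006,maillard2021}. Guarantees at the full sample size use more structure. Examples are affine or Lipschitz estimators of a Gaussian mean \citep{bellec2018,bellec2021,peng2026} and stable algorithms \citep{bousquet2002}.

The monograph of \citet{lei2025} develops the theory of CV from stability. It places batch CV next to \emph{rolling validation}, in which each observation is scored by the model fitted on its predecessors. It also discusses the choice of the number of folds, for which it offers rules of thumb. Three questions arise from this account. Does batch validation, which may refit on any subsample, have an intrinsic advantage over rolling validation? Which tuning problems can be solved without stability? When stability holds, how much is it worth?

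\subsection{Tuning as an Online Game}

We answer these questions in the minimax sense. Every tuning problem defines an online game, in which an adversary chooses the outputs of the black box. We show that this game governs the statistical problem, although the data are i.i.d.

Over a window of $T$ sample sizes, the two problems have the same value (Theorem~\ref{thm:window}). Unlimited refitting, and full knowledge of the algorithm, give no worst-case advantage over a single pass. In particular, at one sample size and with no assumptions, the data are of no use for tuning.

Noise changes this. If a fraction $\eta$ of the observations comes from a distribution that we can simulate, a single sample size behaves like a window of about $\sqrt{n\eta}$ sample sizes (Theorem~\ref{thm:main}). An explicit procedure converts any online learner into a tuning method for the full-sample fit. In both theorems the upper bound is general, and the matching lower bound is stated for finite output sets.

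The relevant complexity of a class of binary rules is consequently its Littlestone dimension $d$, which can be infinite when its VC dimension $v$ is one. The table lists the minimax rates from Theorem~\ref{thm:rates}. It assumes a fixed $\eta$ and a fixed class of at least two rules on a countable domain. The last column holds for stability $\beta\in[32/n,1]$ in the sense of Definition~\ref{def:stab}, up to a factor $\log^{3/2}n$.

\begin{center}
\begin{tabular}{l|ccc}
Class & Full-sample fit & Any model & Stable full-sample fit\\ \hline
$d<\infty$ & $n^{-1/4}$ & $n^{-1/4}$ & $\min\{\sqrt\beta,\,n^{-1/4}\}$\\
$v<\infty$, $d=\infty$ & $1$ & $n^{-1/6}$ & $\sqrt\beta$\\
$v=\infty$ & $1$ & $1$ & $1$
\end{tabular}
\end{center}

Informally, noise supplies about $\sqrt n$ adversarial validation rounds, whereas stability supplies about $1/\beta$ independent validation points.

\subsection{Outline of This Article}

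Section~\ref{sec:window} introduces the setting and proves the exact result for windows of sample sizes. Section~\ref{sec:single} treats a single sample size under noise. Section~\ref{sec:rates} proves the rates in the table. Section~\ref{sec:misc} discusses the number of folds and the scope of the results.

\subsection{Other Related Topics}

\citet{kim2023} and \citet{luo2024} show that black-box tests of stability, and of the risk of an algorithm, have little power unless the available sample is much larger than the training size. Our upper bounds are compatible with this, because they match the best candidate without certifying which one it is. \citet{nachum2026} study minimax limits of $K$-fold CV as a risk estimator. Our lower bounds concern tuning and cover all procedures. The Littlestone dimension also characterizes differentially private learnability \citep{alon2022}. Our equivalence is similar in spirit, but its proof does not use privacy.

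\subsection{Notation}

The points $X_0,X_1,\ldots$ are i.i.d.\ with law $P$ on $\X$, and $\D_n=(X_1,\ldots,X_n)$. We write $[m]=\{1,\ldots,m\}$ and $x_+=\max(x,0)$. The symbols $\lesssim$ and $\asymp$ hide absolute constants. All maps are assumed measurable. A sequence is \emph{unimodal} if it is first non-decreasing and then non-increasing.

\section{Minimax Optimality of Rolling Validation}\label{sec:window}

In this section we define tuning problems and their online games. We then show that an i.i.d.\ sample can carry an arbitrary adversarial sequence.

\subsection{The Basic Setup}

\begin{definition}[Tuning Problem]
A tuning problem consists of a set $\A$ of actions, a benchmark class $\cH\subseteq\A$, a set $\U$ of records, and a loss $L:\A\times\U\to[0,1]$. The set $\U$ contains a null record $u_\circ$ with $L(\cdot,u_\circ)=0$. A black box is a map that assigns a record $\varphi(x;\D)\in\U$ to each point $x\in\X$ and dataset $\D$.
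\end{definition}

The record is what we see when we fit on $\D$ and evaluate at $x$. The model tuned by $a$ has loss $L(a,\varphi(x;\D))$ at $x$. Here are three examples, to each of which a null record can be adjoined.
\begin{itemize}
\item Model selection: the record lists the losses of $m$ fitted models, and $\A=\cH=[m]$.
\item Thresholding: the record is a fitted score together with the label, and $\cH$ is the class of thresholds.
\item Stacking: the record lists several predictions and the response. The class $\cH$ is a family of rules for combining predictions, and $\A$ contains all such rules.
\end{itemize}

A \emph{tuner} $\hat a$ is a randomized function of $\D_n$ with values in $\A$. It may use $\varphi$ in any way, so every form of CV followed by refitting is a tuner. Define
\[
\mu_n(h)=\E L(h,\varphi(X_0;\D_n)),\qquad
\cE_n(h)=\E L(\hat a,\varphi(X_0;\D_n))-\mu_n(h).
\]
Both terms of the excess risk $\cE_n(h)$ use the fit on all $n$ points.

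An \emph{online learner} $A$ maps past records to a random action. It has regret at most $R$ at horizon $T$ if, for all $u_1,\ldots,u_T\in\U$ and $h\in\cH$,
\[
\sum_{t=1}^T\big[\E L(A(u_1,\ldots,u_{t-1}),u_t)-L(h,u_t)\big]\le R.
\]
Let $R_T$ be the infimum of such $R$ over all learners.

\begin{lemma}[Basic Properties of the Game]\label{lem:game}
\begin{enumerate}
\item[(a)] The sequence $R_T$ is nonnegative, non-decreasing and subadditive. A learner with regret at most $R$ at horizon $T$, restarted every $T$ rounds, has regret at most $R(1+j/T)$ at every horizon $j$.
\item[(b)] If $\U$ is finite, there is a law $\Pi$ on $\U^T$ such that, for $U\sim\Pi$ and every learner $A$,
\[
\E\Big[\sum_{t=1}^T L(A(U_1,\ldots,U_{t-1}),U_t)-\inf_{h\in\cH}\sum_{t=1}^T L(h,U_t)\Big]\ge R_T.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Appending null records does not change the regret. Hence $R_T\ge0$, and a regret bound at horizon $T$ holds at all shorter horizons. Restarting gives the rest of (a). For (b), the regret vectors of randomized learners form a convex subset of $\mathbb R^{\U^T}$. This set misses the open convex set of vectors with all entries below $R_T$. A separating hyperplane has a nonnegative normal vector, which we normalize to obtain $\Pi$.
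\end{proof}

\subsection{Hiding Information in an I.I.D.\ Sample}\label{sec:share}

All our lower bounds for data-dependent fits use the following device. Fix a large integer $M$, and call the elements of $[M]$ \emph{identities}. Take finitely many random bits, called \emph{secrets}, each attached to a nonempty subset of $[M]$. A secret attached to $B$ is split into one \emph{share} for each $i\in B$. The shares are uniform bits conditioned to sum to the secret modulo two, and different secrets are split independently. Let $x(i)$ consist of $i$ and all the shares that $i$ holds. Let $P'$ be uniform on $\{x(1),\ldots,x(M)\}$. This defines a random distribution $P'$ on a fixed finite space.

We say that $S\subseteq[M]$ \emph{opens} a secret attached to $B$ if $B\subseteq S$.

\begin{lemma}[Sharing Lemma]\label{lem:share}
Fix $S\subseteq[M]$. The points $(x(i):i\in S)$ determine the secrets that $S$ opens. Their conditional law, given all secrets and the variables used to generate them, depends only on the opened secrets. The shares of unopened secrets held by members of $S$ are independent uniform bits, independent of the secrets and of the other shares held by $S$.
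\end{lemma}

\begin{proof}
An opened secret is the sum of its shares. Any proper subfamily of the shares of a secret is uniformly distributed, whatever the value of that secret. The claims follow because secrets are split independently.
\end{proof}

The identities of $j$ draws from $P'$ are independent of the secrets and shares, and are distinct with probability at least $1-j^2/M$. We compute risks conditionally on distinct identities. This changes them by $o(1)$ as $M\to\infty$, uniformly over procedures. Unless stated otherwise, our black boxes return $u_\circ$ on inputs with repeated identities or invalid encodings.

\subsection{The Exact Minimax Value}

\begin{theorem}[Windows of Sample Sizes]\label{thm:window}
If $\U$ is finite, then for all $n\ge0$ and $T\ge1$,
\[
\sup_{\X,\varphi}\ \inf_{\hat a_n,\ldots,\hat a_{n+T-1}}\ \sup_P\ \sup_{h\in\cH}\ \sum_{j=n}^{n+T-1}\cE_j(h)=R_T,
\]
where $\hat a_j$ is a tuner based on $\D_j$. The upper bound holds for every $\U$ and uses only the rolling validation records $\varphi(X_{j+1};\D_j)$.
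\end{theorem}

The value does not depend on $n$. Observations collected before the window do not help in the worst case, however many there are. When $T=1$ the value is $R_1$, which is also the value for tuners that ignore the data.

\begin{proof}
For the upper bound, put $U_t=\varphi(X_{n+t};\D_{n+t-1})$ and $\hat a_{n+t-1}=A(U_1,\ldots,U_{t-1})$. Since $X_{n+t}$ is independent of $\D_{n+t-1}$, the sum of the excess risks is the expected regret of $A$ against $h$ on $U_1,\ldots,U_T$.

For the lower bound, draw $U\sim\Pi$ from Lemma~\ref{lem:game}(b). Attach the bits encoding $U_t$ to every set of $n+t$ identities, and take $P=P'$. For $|\D|=n+t-1$, let $\varphi(x;\D)$ be the record attached to the set of identities appearing in $x$ and $\D$. This is a fixed function of its inputs, symmetric in $\D$, and $\varphi(X_0;\D_{n+t-1})=U_t$.

By Lemma~\ref{lem:share}, the law of $\D_{n+t-1}$ given $U$ depends only on $U_1,\ldots,U_{t-1}$. An online learner can therefore simulate this dataset and play $\hat a_{n+t-1}$. Taking $h$ nearly optimal for $U$, the summed excess risk averaged over $P'$ is at least $R_T-o(1)$. The supremum over $P$ is at least this average. Now let $M\to\infty$.
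\end{proof}

\subsection{Bibliographic Notes}

Rolling validation goes back to prequential analysis \citep{dawid1984} and progressive validation \citep{blum1999}. Its selection consistency under stability is due to \citet{zhang2023} and is presented in Section~3 of \citet{lei2025}. The upper bound in Theorem~\ref{thm:window} is the standard online argument, so the content of the theorem is the lower bound. Secret sharing is classical \citep{shamir1979}, and the additive scheme for general families of sets is from \citet{ito1987}. \citet{gastpar2024} use linear functions over finite fields for a related purpose, namely lower bounds on estimating generalization error.

\section{Tuning at a Single Sample Size}\label{sec:single}

By Theorem~\ref{thm:window}, a nontrivial guarantee at one sample size requires an assumption. In this section we place the assumption on the data and leave the algorithm arbitrary.

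\subsection{Rolling Validation Along a Noising Path}

\begin{assumption}[Noise]\label{asm:noise}
There are a known $\eta\in(0,1/2]$ with $n\eta\ge1$ and a distribution $Q$, from which we can sample, such that $P=\eta Q+(1-\eta)P'$ for some distribution $P'$.
\end{assumption}

For example, let $X=(Y,Z)$, and suppose that the law of $Y$ given $Z$ is at least $\eta\nu$ for a known distribution $\nu$. This holds for binary labels whose two conditional probabilities are at least $\eta/2$. It also holds, for a suitable $\eta$, in regression with a bounded mean and independent noise having a positive continuous density. A draw from $Q$ is then an unlabeled covariate with a label drawn from $\nu$. Remark~\ref{rem:unlabeled} removes the need for unlabeled covariates in the procedure below.

From now on,
\[
T=\lfloor\sqrt{n\eta}\rfloor,\qquad \gamma=\frac1{T+1},\qquad
\M_n=\sup_{\X,Q,\varphi}\ \inf_{\hat a}\ \sup_{P\ge\eta Q}\ \sup_{h\in\cH}\cE_n(h).
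\]
The number of \emph{informative} points, those drawn from $P'$, fluctuates over about $T$ values. This suggests a window of length $T$. The difficulty is that the informative points cannot in general be recognized, and their number is not uniformly distributed.

We need a way to combine actions. Call $L$ \emph{$(\kappa,\epsilon)$-mixable} if, for any finitely many actions $a_i$ with probability weights $w_i$, there is a random action $\bar a$ such that
\begin{equation}\label{eq:mix}
\E L(\bar a,u)\le-\kappa\log\sum_i w_i e^{-L(a_i,u)/\kappa}+\epsilon\quad\text{for all }u\in\U.
\end{equation}
By Hoeffding's lemma, every $L$ is $(\kappa,1/(8\kappa))$-mixable for every $\kappa>0$: draw $a_i$ with probability $w_i$. Squared loss on $[0,1]$ is $(2,0)$-mixable when predictions may be averaged.

Given a learner $A$ for horizon $T$, define a learner $A^+$ as follows. In each round $i$ it starts a new copy of $A$, which restarts itself every $T$ rounds. In round $t$ it combines the actions of copies $1,\ldots,t$ by \eqref{eq:mix}, using weights $w_t$. Writing $\ell_{t,i}$ for the loss of copy $i$ in round $t$, the weights are $w_1(1)=1$ and
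\begin{equation}\label{eq:weights}
\tilde w_t(i)=\frac{w_t(i)e^{-\ell_{t,i}/\kappa}}{\sum_{j\le t}w_t(j)e^{-\ell_{t,j}/\kappa}},\qquad
w_{t+1}(i)=(1-\gamma)\tilde w_t(i),\qquad w_{t+1}(t+1)=\gamma.
\end{equation}

Our tuner is the following.
\begin{enumerate}
\item Draw $J$ with $\Prob(J=j)=\gamma(1-\gamma)^j$ for $j\ge0$, and set $\D^{(0)}=\D_n$.
\item For $t=1,\ldots,J$, append a fresh draw from $Q$ to $\D^{(t-1)}$ and shuffle the $n+1$ points uniformly. Call the first point $V_t$ and the remaining points $\D^{(t)}$. Compute $U_t=\varphi(V_t;\D^{(t)})$.
\item Feed $U_J,\ldots,U_1$ to $A^+$, in this order, and return its next action.
\end{enumerate}
The tuner uses $T$ fits on average, each on exactly $n$ points.

\begin{theorem}[Equivalence With Online Learning]\label{thm:main}
Suppose that Assumption~\ref{asm:noise} holds.
\begin{enumerate}
\item[(a)] Let $A$ have regret at most $R$ at horizon $T$, and let $L$ be $(\kappa,\epsilon)$-mixable. For every black box and every $h\in\cH$, the tuner above satisfies
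\[
\cE_n(h)\le\frac{4R+5\kappa}{T}+\epsilon+2^{-n-1}.
\]
\item[(b)] If $\U$ is finite, then
\[
\frac{R_T}{288\,T}\le\M_n\le\frac{4R_T}{T}+\frac2{\sqrt T}.
\]
The upper bound holds for every $\U$. If $L$ is $(\kappa,0)$-mixable, its last term can be replaced by $(5\kappa+1)/T$.
\end{enumerate}
\end{theorem}

Part (a) needs neither stability nor symmetry, and assumes no relation between fits at different sample sizes. The two sides of (b) have the same order whenever $R_T\gtrsim\sqrt T$. They also have the same order for any fixed $(\kappa,0)$-mixable problem with $R_1>0$. For infinite $\U$, the lower bound applies to each finite subset containing $u_\circ$.

\subsection{Proof of the Upper Bound}

The plan is to write $\cE_n(h)$ as a weighted regret of $A^+$, with weights that the tuner does not know. The next lemma handles all unimodal weights at once.

\begin{lemma}[Regret With Unimodal Weights]\label{lem:weighted}
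Let $\omega_1,\ldots,\omega_j\ge0$ be unimodal, and let $\Delta_t=(\omega_t-\omega_{t-1})_+$ for $t\ge2$. Fix records $u_1,\ldots,u_j$ and $h\in\cH$. Let $g_t$ be the expected loss of $A^+$ in round $t$ minus $L(h,u_t)$. Then, with $0/0=0$,
\[
\sum_t\omega_t g_t\le R\Big(\omega_1+\sum_{t\ge2}\Delta_t\Big)
+\Big(\frac{R+\kappa}{T}+\epsilon\Big)\sum_t\omega_t
+\frac\kappa\gamma\sum_{t\ge2}\frac{\Delta_t^2}{\omega_t}.
\]
\end{lemma}

\begin{proof}
Let $t^*$ be a mode, so that $\omega^*=\omega_{t^*}=\omega_1+\sum_{t\ge2}\Delta_t$. We may assume $\omega^*>0$. Take independent random indices $\alpha\le t^*\le\alpha'$ in $[j]$ with
\[
\Prob(\alpha\le t)=\omega_t/\omega^*\quad(t\le t^*),\qquad
\Prob(\alpha'\ge t)=\omega_t/\omega^*\quad(t\ge t^*).
\]
Then $\omega_t=\omega^*\Prob(\alpha\le t\le\alpha')$ for every $t$. Consequently
\[
\sum_t\omega_tg_t=\omega^*\,\E\sum_{t=\alpha}^{\alpha'}g_t,\qquad
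\sum_t\omega_t=\omega^*\,\E(\alpha'-\alpha+1).
\]
On $[\alpha,\alpha']$ we compare $A^+$ with copy $\alpha$, and copy $\alpha$ with $h$. By Lemma~\ref{lem:game}(a), the second comparison contributes at most $R\omega^*+(R/T)\sum_t\omega_t$.

For the first comparison, condition on the actions of all copies. By \eqref{eq:mix}, the loss of $A^+$ in round $t$ exceeds $\ell_{t,i}$ by at most $\epsilon+\kappa\log\{\tilde w_t(i)/w_t(i)\}$ in expectation. By \eqref{eq:weights} and $-\log(1-\gamma)\le1/T$,
\[
\sum_{t=i}^{i'}\log\frac{\tilde w_t(i)}{w_t(i)}\le\log\frac{\tilde w_{i'}(i)}{w_i(i)}+\frac{i'-i}{T}.
\]
Let $q$ be the law of $\alpha$. For each $i'\ge t^*$, nonnegativity of relative entropy gives $\sum_iq(i)\log\tilde w_{i'}(i)\le\sum_iq(i)\log q(i)$. Since $\alpha$ and $\alpha'$ are independent, the first comparison contributes at most
\[
\Big(\epsilon+\frac\kappa T\Big)\sum_t\omega_t+\kappa\,\omega^*\sum_iq(i)\log\frac{q(i)}{w_i(i)}.
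\]
The term $i=1$ is nonpositive because $w_1(1)=1$. For $i\ge2$ we have $q(i)=\Delta_i/\omega^*$ and $w_i(i)=\gamma$. Using $\log x\le x$ and $\omega^*\ge\omega_i$, we get $\omega^*q(i)\log\{q(i)/\gamma\}\le\Delta_i^2/(\gamma\omega_i)$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
Put $V_0=X_0$ and $U_0=\varphi(V_0;\D^{(0)})$, and continue Step~2 of the tuner forever. Then $\mathbf X_t=(V_t,\D^{(t)})$, $t\ge0$, is a time-homogeneous Markov chain. Let $\zeta_0,\zeta_1,\ldots$ be i.i.d.\ Bernoulli$(\gamma)$ variables, independent of the chain, and let $J_t=\min\{j\ge0:\zeta_{t+j}=1\}$. Define
\[
G_t=\E_{A^+}L\big(A^+(U_{t+J_t},\ldots,U_{t+1}),U_t\big)-L(h,U_t),
\]
where the expectation is over the learner's own randomness, and the list is empty if $J_t=0$. If $\mathbf X_0\sim P^{\otimes(n+1)}$, then $\E G_0=\cE_n(h)$.

\textbf{Step 1: conditioning on the amount of noise.}
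Let $P_b$ be the law of a uniform shuffle of $b$ draws from $Q$ and $n+1-b$ draws from $P'$, all independent. Let $\rho(b)$ be the mean of $G_0$ when $\mathbf X_0\sim P_b$. Then
\begin{equation}\label{eq:mixture}
\cE_n(h)=\sum_{b=0}^{n+1}\binom{n+1}{b}\eta^b(1-\eta)^{n+1-b}\rho(b).
\end{equation}
The term $b=n+1$ is at most $2^{-n-1}$.

\textbf{Step 2: a chain that visits every noise level.}
For the analysis only, start the chain from $P_0$. Mark every point appended in Step~2 of the tuner, and let $B_t$ be the number of marked points in $\mathbf X_t$. This count moves from $b$ to $b+1$ with probability $(n+1-b)/(n+1)$, and otherwise stays at $b$. Its expected number of visits to each $b\le n$ is therefore $(n+1)/(n+1-b)$.

Given $B_t=b$, the state $\mathbf X_t$ has law $P_b$. Later transitions use fresh randomness and ignore the marks, so $\E(G_t\mid B_t=b)=\rho(b)$. Let $p$ be the Binomial$(n,\eta)$ mass function, and put $\omega(b)=(1-\eta)p(b)$, with $\omega(n+1)=0$. For $b\le n$,
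\[
\omega(b)\,\frac{n+1}{n+1-b}=\binom{n+1}{b}\eta^b(1-\eta)^{n+1-b}.
\]
Together with \eqref{eq:mixture}, this yields
\begin{equation}\label{eq:transfer}
\E\sum_{t\ge0}\omega(B_t)\le1,\qquad
\cE_n(h)\le\E\sum_{t\ge0}\omega(B_t)G_t+2^{-n-1}.
\end{equation}
The first inequality and $|G_t|\le1$ justify exchanging sums and expectations.

\textbf{Step 3: a pathwise bound.}
Condition on the marked chain and on $(\zeta_t)$, and read time backwards. Each index with $\zeta_t=1$ begins a new run of $A^+$, and $G_t$ is the regret of the current run in round $t$. Only finitely many runs carry positive weight.

Since $B_t$ is monotone and $p$ is unimodal, the weights $\omega(B_t)$ are unimodal within each run. Their upward jumps are $\Delta(b)=(\omega(b)-\omega(b+1))_+$ for $0\le b\le n$, and each occurs at most once over all runs. Lemma~\ref{lem:binom}(a) gives
\[
\sum_b\Delta(b)=\max_b\omega(b)\le\frac2T,\qquad
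\sum_b\frac{\Delta(b)^2}{\omega(b)}\le\frac2{T^2}.
\]
Summing Lemma~\ref{lem:weighted} over the runs, we obtain
\[
\sum_t\omega(B_t)G_t\le R\Big(\sum_t\zeta_t\omega(B_t)+\frac2T\Big)
+\Big(\frac{R+\kappa}T+\epsilon\Big)\sum_t\omega(B_t)+\frac{2\kappa}{\gamma T^2}.
\]
Take expectations, and use \eqref{eq:transfer} and $1/(2T)\le\gamma\le1/T$. This proves (a).

For the upper bound in (b), take $\kappa=\sqrt{T/40}$ and $\epsilon=1/(8\kappa)$, and let $R\downarrow R_T$. Then $5\kappa/T+\epsilon\le1.6/\sqrt T$. Also $2^{-n-1}\le0.4/\sqrt T$, since $n\ge2$ and $T\le\sqrt n$. In the $(\kappa,0)$-mixable case, use $2^{-n-1}\le1/T$.
\end{proof}

\begin{remark}[No Unlabeled Data]\label{rem:unlabeled}
In the supervised example, the point appended at step $t$ can instead be the covariate of $V_{t-1}$ with a fresh label from $\nu$. The distributions $Q$ and $P'$ have the same covariate marginal. Hence this point has law $Q$ and is independent of the retained points, and the proof is unchanged. The resulting action depends on the test covariate, but not on the test label.
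\end{remark}

\subsection{Proof of the Lower Bound}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Let $T'=\lceil T/4\rceil$, and take $n_0$ from Lemma~\ref{lem:binom}(b). Draw $U_1,\ldots,U_{T'}$ from the law in Lemma~\ref{lem:game}(b) for horizon $T'$. Attach $U_t$ to every set of $n_0+t$ identities. Let $P'$ be as in Section~\ref{sec:share}, with an independent uniform coordinate in $[0,1]$ added to each draw. Let $Q$ be the point mass at a new symbol $*$.

The number $N$ of informative training points is Binomial$(n,1-\eta)$. Put $\pi_t=\Prob(N=n_0+t-1)$, so that $\pi_t\ge1/(36T)$ for $t\in[T']$. The black box returns $u_\circ$ unless three conditions hold: $x\ne*$; the dataset has $n_0+t-1$ informative points for some $t\in[T']$; and the extra coordinate of $x$ is at most $1/(36T\pi_t)$. In that case it decodes and returns $U_t$.

Each round $t$ is thus selected with probability exactly $(1-\eta)/(36T)$, independently of $U$. Given this selection and $U$, the law of $\D_n$ depends only on $U_1,\ldots,U_{t-1}$. As in Theorem~\ref{thm:window}, the tuner defines an online learner, and so $\M_n\ge R_{T'}/(72T)$. Finally, $R_T\le R_{4T'}\le4R_{T'}$ by Lemma~\ref{lem:game}(a).
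\end{proof}

\subsection{Auxiliary Lemma}

\begin{lemma}[Binomial Estimates]\label{lem:binom}
Let $\eta\le1/2$ and $n\eta\ge1$.
\begin{enumerate}
\item[(a)] The Binomial$(n,\eta)$ mass function $p$ is unimodal and satisfies
\[
\sum_{b=0}^n\frac{(p(b)-p(b+1))_+^2}{p(b)}\le\frac{2}{(1-\eta)n\eta},\qquad
\max_bp(b)\le\frac2{\sqrt{n\eta}}.
\]
\item[(b)] If $N\sim{\rm Binomial}(n,1-\eta)$, there is an integer $n_0\ge n/2-\sqrt n$ such that $\Prob(N=j)\ge1/(36T)$ whenever $n_0\le j<n_0+\lceil T/4\rceil$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $0\le b\le n$,
\[
1-\frac{p(b+1)}{p(b)}=\frac{b+1-(n+1)\eta}{(b+1)(1-\eta)}.
\]
This is positive exactly when $b+1>(n+1)\eta$, which proves unimodality. It also bounds the sum in (a) by
\[
\frac{\sum_bp(b)\{b+1-(n+1)\eta\}^2}{(1-\eta)^2n^2\eta^2}
=\frac{n\eta+1-\eta}{(1-\eta)n^2\eta^2}\le\frac2{(1-\eta)n\eta}.
\]
Since $\max_bp(b)=\sum_b(p(b)-p(b+1))_+$, the second bound follows from the Cauchy--Schwarz inequality.

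For (b), the standard deviation $\sigma$ of $N$ is at most $\min\{2T,\sqrt n/2\}$. At most $9T$ integers lie within $2\sigma$ of the mean, and they carry mass at least $3/4$. Those among them with mass at least $1/(36T)$ form an interval of total mass at least $1/2$. By (a), this interval has at least $T/4$ elements. Let $n_0$ be its left endpoint.
\end{proof}

\subsection{Bibliographic Notes}

Hiding synthetic observations among real ones by shuffling is the method of sample amplification \citep{axelrod2022}. Averaging over the length of the past, to turn a cumulative bound into a bound for the last prediction, is familiar for stationary processes; see \citet{han2023}. Our chain is not stationary, and \eqref{eq:transfer} takes the place of stationarity. The learner $A^+$ is a version of fixed share \citep{herbster1998} applied to restarted copies, as in \citet{hazan2009}. Time-weighted regret of fixed share is studied by \citet{cesa2012}. The independent endpoints in Lemma~\ref{lem:weighted} avoid the factor $\log T$ that a bound for each interval separately would introduce.

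\section{Littlestone Dimension, VC Dimension, and Stability}\label{sec:rates}

We now compute rates for classes of binary rules. We also consider two relaxations: assuming that the algorithm is stable, and allowing a model other than the full-sample fit.

\subsection{Three Minimax Problems}

Let $\cZ$ be countable, let $\A=\{0,1\}^{\cZ}$, and let $\cH\subseteq\A$ have at least two elements. A record is a triple $(z,c_0,c_1)\in\cZ\times[0,1]^2$, and
\[
L(a,(z,c_0,c_1))=c_{a(z)}.
\]
The black box supplies a feature $z$ and two options with losses $c_0$ and $c_1$, and the rule picks an option. The options may be two class labels or two fitted models.

Let $v$ be the VC dimension of $\cH$. Its \emph{Littlestone dimension} $d$ is the supremum of the integers $m$ for which there are features $z(\theta_1,\ldots,\theta_{r-1})$, indexed by binary strings of length less than $m$, with the following property. For every $\theta\in\{0,1\}^m$, some $h_\theta\in\cH$ satisfies
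\begin{equation}\label{eq:tree}
h_\theta\big(z(\theta_1,\ldots,\theta_{r-1})\big)=\theta_r\quad\text{for all }r\in[m].
\end{equation}
We have $1\le v\le d\le\log_2|\cH|$. Thresholds on the rationals have $v=1$ and, by bisection, $d=\infty$.

\begin{definition}[Stability Over a Class]\label{def:stab}
A black box is $\beta$-stable under $P$ if, for all $n/2<j\le n$,
\[
\E\,\sup_{h\in\cH}\ \E_{X_0}\big|L(h,\varphi(X_0;\D_j))-L(h,\varphi(X_0;\D_{j-1}))\big|\le\beta,
\]
where $\E_{X_0}$ averages over $X_0$ only.
\end{definition}

For a single $h$, this is the leave-one-out $L_1$ stability of \citet[Section~2.2]{lei2025}. Define $\M_n(\beta)$ like $\M_n$, with the supremum over $P$ restricted to distributions under which $\varphi$ is $\beta$-stable. Thus $\M_n(1)=\M_n$.

For the second relaxation, take a model space $\cF$, a loss $\ell:\X\times\cF\to[0,1]$, and estimators $\hat f_a$, $a\in\A$, such that
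\[
\ell(x,\hat f_a(\D))=L(a,\varphi(x;\D)).
\]
A procedure may now return any $\tilde f\in\cF$, for instance a model fitted on a subsample. Define
\[
\M_n^{\rm free}=\sup\ \inf_{\tilde f}\ \sup_{P\ge\eta Q}\Big\{\E\,\ell(X_0,\tilde f)-\inf_{h\in\cH}\mu_n(h)\Big\},
\]
where the first supremum is over all $\X,Q,\varphi,\cF,\ell$ and $(\hat f_a)$ of this form. Clearly $\M_n^{\rm free}\le\M_n$.

\begin{theorem}[Minimax Rates for Binary Rules]\label{thm:rates}
Let $\eta\le1/2$, $n\eta\ge64$ and $T=\lfloor\sqrt{n\eta}\rfloor$.
\begin{enumerate}
\item[(a)] $\M_n\asymp\min\{1,\sqrt{d/T}\}$.
\item[(b)] For $32/n\le\beta\le1$,
\[
\min\{\sqrt\beta,\sqrt{d/T}\}\lesssim\M_n(\beta)\lesssim\min\{\sqrt{v\beta}\,\log^{3/2}n,\ \sqrt{d/T}\}.
\]
\item[(c)] $\min\{T^{-1/3},\sqrt{d/T}\}\lesssim\M_n^{\rm free}\lesssim\min\{(v/T)^{1/3},\sqrt{d/T}\}$.
\item[(d)] If $v=\infty$, all three minimax risks are at least $1/8$.
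\end{enumerate}
\end{theorem}

Fix $\cH$ and $\eta$. By part (a), the full-sample fit can be tuned consistently over all black boxes if and only if $d<\infty$. By part (c), the distinction between $v$ and $d$ survives when any model may be returned, as a gap between $n^{-1/6}$ and $n^{-1/4}$. Part (b) measures the value of stability. For thresholds, the rate is $\sqrt\beta$ up to logarithmic factors. For a class with finite $d$, stability does not improve the order of the minimax risk as long as $\beta\ge d/T$.

\subsection{Proofs of the Upper Bounds}

\begin{proof}[The bound $\sqrt{d/T}$]
We use the following theorem of \citet{alon2021}. For a class of Littlestone dimension $d$ on a finite domain, and for any $T$, some randomized online classifier makes at most $C\sqrt{dT}$ more mistakes in expectation than the best member of the class, on every labeled sequence of length $T$. Here $C$ is an absolute constant.

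The statement extends to countable $\cZ$ by compactness. A classifier is a list of prediction probabilities indexed by the history and the next feature. Each regret constraint is closed, and any finitely many constraints involve only a finite subdomain.

Given a record $(z,c_0,c_1)$, generate the label $1$ with probability $(1+c_0-c_1)/2$ and the label $0$ otherwise. The mistake probabilities of the predictions $0$ and $1$ differ by $c_0-c_1$. Hence $R_T\le C\sqrt{dT}$, and Theorem~\ref{thm:main} gives $\M_n\lesssim\sqrt{d/T}$.
\end{proof}

\begin{proof}[The bound $(v/T)^{1/3}$]
We may assume $v\le T$. Put $k=\lceil v^{1/3}T^{2/3}\rceil$, so that $k\le T\le n/2$. Replace the last $k$ points of $\D_n$ by draws from $Q$ and shuffle, obtaining $\tilde\D$. Let $\hat h\in\cH$ minimize $\sum_{i>n-k}L(h,\varphi(X_i;\tilde\D))$, and return $\hat f_{\hat h}(\tilde\D)$.

Given $\tilde\D$, the $k$ validation records are i.i.d., and the loss is $c_0+(c_1-c_0)h(z)$. A class of VC dimension $v$ has Rademacher average $\lesssim\sqrt{v/k}$. By symmetrization and contraction \citep[Section~3]{boucheron2005}, the conditional expected excess risk of $\hat h$ is therefore $\lesssim\sqrt{v/k}$.

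It remains to compare $\E L(h,\varphi(X_0;\tilde\D))$ with $\mu_n(h)$. Both $\tilde\D$ and $\D_n$ are distributed as shuffles of draws from $Q$ and $P'$. Their numbers of draws from $Q$ are $B+k$ and $B+B'$, where $B\sim{\rm Binomial}(n-k,\eta)$ and $B'\in[0,k]$ is independent of $B$. By unimodality and Lemma~\ref{lem:binom}(a), the total variation distance between $B$ and $B+1$ is $\max_b\Prob(B=b)\le3/T$. The two risks thus differ by at most $3k/T$. Our choice of $k$ gives $\sqrt{v/k}+k/T\lesssim(v/T)^{1/3}$.
\end{proof}

\begin{proof}[The bound $\sqrt{v\beta}\log^{3/2}n$]
Let $\Lambda=\log\{2(n+1)^v\}$. We may assume $\Lambda\beta\le1/16$, since otherwise the bound is trivial. Put $k_0=\lceil\sqrt{\Lambda/\beta}\rceil$, which is at most $n/2$, and put $k_i=2^ik_0$. Let $I$ be the largest index with $k_I\le n/2$. Write $Pg=\E_{X_0}g(X_0)$, and let $\hat P_kg$ be the average of $g$ over the last $k$ points of $\D_n$. With $g_i^h(x)=L(h,\varphi(x;\D_{n-k_i}))$, the tuner minimizes
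\[
\hat\mu(h)=\hat P_{k_I}g_I^h+\sum_{i<I}\hat P_{k_i}(g_i^h-g_{i+1}^h).
\]

We first record a localized deviation bound. Consider a class of functions into $[-1,1]$ with at most $e^\Lambda/2$ restrictions to any $k$ points. Let $r=\sup_gP|g|$ and $y=\E\sup_g\hat P_k|g|$. Symmetrization, the maximal inequality for finitely many Rademacher sums, and $g^2\le|g|$ give $\E\sup_g|(\hat P_k-P)g|\le\sqrt{8\Lambda y/k}$. The same argument for $|g|$ gives $y\le r+\sqrt{8\Lambda y/k}$, and hence $y\le2r+8\Lambda/k$. Therefore
\begin{equation}\label{eq:local}
\E\sup_g|(\hat P_k-P)g|\le4\sqrt{\Lambda r/k}+8\Lambda/k.
\end{equation}

Apply \eqref{eq:local} to the $i$th term of $\hat\mu$, conditionally on $\D_{n-k_i}$. That term evaluates $h$ at no more than $2k_i\le n$ features, so Sauer's lemma bounds the number of restrictions by $(n+1)^v$. For $i<I$, stability and the triangle inequality give $\E r\le k_i\beta$. For $i=I$ we use $r\le1$ and $k_I>n/4$.

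The population versions of the terms sum to $Pg_0^h$. Passing from $\D_{n-k_0}$ to $\D_n$ costs at most $k_0\beta$. By Jensen's inequality,
\begin{align*}
\E\sup_h\big|\hat\mu(h)-\E_{X_0}L(h,\varphi(X_0;\D_n))\big|
&\le k_0\beta+4I\sqrt{\Lambda\beta}+8\sqrt{\Lambda/n}+16\Lambda/k_0\\
&\lesssim\sqrt{\Lambda\beta}\,\log n.
\end{align*}
The excess risk of the minimizer is at most twice this quantity. This argument does not use the noise condition.
\end{proof}

\subsection{Proofs of the Lower Bounds}

The black box used for Theorem~\ref{thm:main} moves to a new round with each informative observation, so it is unstable. A procedure that is free to return a fit on fewer points could also exploit records that it has already decoded. We address both issues by attaching weakly informative secrets to a sparse family of sets.

\begin{proposition}\label{pro:lower}
Under the conditions of Theorem~\ref{thm:rates}, let $k$ be a positive integer with $T/d\le k\le n/16$. Then $\M_n(1/k)\gtrsim k^{-1/2}$. If also $k\ge T^{2/3}$, then $\M_n^{\rm free}\gtrsim k^{-1/2}$.
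\end{proposition}

\begin{proof}
\textbf{Step 1: the distributions.}
Take $n_0$ from Lemma~\ref{lem:binom}(b). Since $n\ge128$, we have $n/4\le n_0\le n$. Put
\[
m=\Big\lceil\frac{T}{8k}\Big\rceil\le d,\qquad
s=\Big\lfloor\frac{n_0}{4k}\Big\rfloor\ge1,\qquad
\delta=\frac1{56\sqrt k},\qquad
N_r=n_0+(r-1)k.
\]
For each $r\in[m]$, declare every set of $s+1$ identities an \emph{$r$-edge} independently with probability $1/\binom{N_r}{s}$. The edges are part of the problem and are known to the procedure. Our bounds hold on average over the edges, and hence for some fixed choice of them.

Draw $\theta$ uniformly from $\{0,1\}^m$. Write $z_r=z(\theta_1,\ldots,\theta_{r-1})$, and take $h_\theta$ from \eqref{eq:tree}. There are two kinds of secrets.
\begin{itemize}
\item For $2\le r\le m$, attach $\theta_1,\ldots,\theta_{r-1}$ to every set of size $N_r$.
\item To each $r$-edge attach a \emph{coin} that equals $\theta_r$ with probability $1/2+\delta$. The coins are independent given $\theta$.
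\end{itemize}
Let $P'$ be as in Section~\ref{sec:share}, let $Q$ be the point mass at $*$, and let $P=\eta Q+(1-\eta)P'$.

Write $S$ for the set of identities in the training data, $N=|S|$, and $i$ for the identity of the test point. An edge $G$ is \emph{available} if $i\in G\subseteq S\cup\{i\}$. Its coin is opened by $S\cup\{i\}$ but not by $S$. Call the sample \emph{active} if $X_0\ne*$ and $N_1\le N<N_{m+1}$. Since $mk\ge T/8$, Lemma~\ref{lem:binom}(b) gives
\begin{equation}\label{eq:active}
\Prob(\text{active})\ge\frac12\cdot\frac{T/8}{36T}=\frac1{576}.
\end{equation}

\textbf{Step 2: many test points have an edge, but few coins are opened.}
Fix the identities of an active sample, with $N_r\le N<N_{r+1}$. There are $\binom Ns\ge\binom{N_r}s$ potential available $r$-edges, so
\begin{equation}\label{eq:available}
\Prob(\text{some $r$-edge is available})\ge1-e^{-1}\ge1/2.
\end{equation}
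Let $W$ be the number of $r$-edges contained in $S$. Using $s+1\ge n/(16k)$, $sk\le n_0/4$ and $N_r-s\ge3n_0/4$, we have
\[
\E W=\frac{N-s}{s+1}\cdot\frac{\binom Ns}{\binom{N_r}s}
\le16k\Big(1+\frac{k}{N_r-s}\Big)^s\le16e^{1/3}k\le23k.
\]

Let $\psi=|2\Prob(\theta_r=1\mid\D_n,\text{edges})-1|$. By Lemma~\ref{lem:share} and the independence of the bits of $\theta$, the data depend on $\theta_r$ only through these $W$ coins. Given the edges, the mean of $\psi$ is the total variation distance between the two laws of the coins. Each coin contributes relative entropy $2\delta\log\frac{1+2\delta}{1-2\delta}\le16\delta^2$. Pinsker's and Jensen's inequalities give
\begin{equation}\label{eq:psi}
\E\psi\le\sqrt{8\delta^2\,\E W}\le1/4.
\end{equation}
Given $\theta$, an unopened coin is independent of the data. No guess of such a coin has error probability below $1/2-\delta$. For an $r$-edge, the error probability given the data is at least $1/2-\delta\psi$.

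\textbf{Step 3: a stable black box.}
Let the \emph{stage} of a dataset be the largest $r\le m$ with $N_r\le N$, or $1$ if there is none. At stage $r$ the black box decodes $z_r$ from the $N_r$ smallest identities; no decoding is needed when $r=1$. It finds the first available $r$-edge in a fixed ordering, decodes its coin $\xi$, and returns $(z_r,\xi,1-\xi)$. If $x=*$ or no $r$-edge is available, it returns $u_\circ$.

When an edge is available, the loss of $a$ is $\mathbf 1\{a(z_r)\ne\xi\}$, and $h_\theta$ has expected loss $1/2-\delta$. By Step~2, inactive samples contribute nonnegative excess risk. By \eqref{eq:available} and \eqref{eq:psi}, an active sample has conditional excess risk at least $\delta(1/2-1/4)$. In view of \eqref{eq:active}, the average excess risk is at least $\delta/2304-o(1)$.

We now check stability, for every choice of edges, secrets and shares. Let $n/2<j\le n$. Apart from repeated identities, the records for $\D_j$ and $\D_{j-1}$ can differ only in two ways.
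\begin{itemize}
\item The stage changes. This requires the informative count of $\D_j$ to be one of $N_2,\ldots,N_m$. By Lemma~\ref{lem:binom}(a), the probability is at most $3(m-1)/T\le3/(8k)$.
\item The edge chosen for $\D_j$ contains the identity of $X_j$. The choice is symmetric in the training points, so this has probability at most $s/j\le1/(2k)$.
\end{itemize}
For large $M$, the records differ with probability at most $1/k$. The black box is therefore $(1/k)$-stable, which proves the first claim.

\textbf{Step 4: allowing any model.}
Suppose that $k\ge T^{2/3}$, so that $m\delta\le1$. For each $r\in[m+1]$, attach a further secret equal to $0$, called a \emph{check}, to every set of size $N_r+1$. Checks carry no information about $\theta$ or the coins, so Step~2 is unaffected.

A model $f\in\cF$ has a \emph{level} $r\in\{0,\ldots,m+1\}$. If $r\ge1$, it specifies for each identity $i$ a set of size $N_r+1$ containing $i$, together with a guess of $i$'s share of that set's check. If $1\le r\le m$, it also either abstains at $i$, or names an $r$-edge containing $i$ and guesses $i$'s share of its coin.

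The loss at $*$ is zero. At a point with identity $i$ it is
\[
\ell(x,f)=
\begin{cases}
1/2 & \text{if }r=0,\\
1 & \text{if $r\ge1$ and the check guess is wrong},\\
\{(m-r)\delta+{\rm err}\}/4 & \text{if $1\le r\le m$ and the check guess is right},\\
0 & \text{if $r=m+1$ and the check guess is right}.
\end{cases}
\]
Here ${\rm err}$ is $0$ for a right coin guess, $1$ for a wrong one, and $1/2$ for abstaining. The third line is at most $1/2$. A model of level $r\ge1$ with $N_r>N$ names a check set that is not contained in $S\cup\{i\}$. By Lemma~\ref{lem:share}, its check guess is wrong with probability $1/2$, so its expected loss is at least $1/2$.

We define the estimators $\hat f_a$ in three cases.
\begin{itemize}
\item If $N<N_1$, or if training identities repeat, use level $0$.
\item If $N\ge N_{m+1}$, use level $m+1$.
\item If $N_r\le N<N_{r+1}$ with $r\in[m]$, use level $r$. For each $i\notin S$, name the first available $r$-edge and guess the share that makes its coin equal to $a(z_r)$. Abstain if there is no such edge.
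\end{itemize}
At level $r\ge1$, the check set consists of $i$ and the $N_r$ smallest members of $S$. The check guess is computed from their shares and is always right. For $i\in S$, make a fixed arbitrary choice.

Each dataset yields at most two models $f^0,f^1$, selected by the value of $a$ at a single feature $z$. The estimators therefore have the required form, with record $(z,\ell(x,f^0),\ell(x,f^1))$.

On inactive samples no procedure has smaller expected loss than these estimators. Consider an active sample with $N_r\le N<N_{r+1}$, and put $\lambda=(m-r)\delta/4+1/8$, so that $\lambda\le1/2$. By \eqref{eq:available}, the estimator $\hat f_{h_\theta}$ has expected loss at most $\lambda-\delta/8$.

Now consider any procedure, conditionally on the data, the edges, the test identity and its own randomness. A coin guess on an unavailable edge is wrong with probability $1/2$. On an available edge, guessing the missing share is the same as guessing the coin. A wrong check can only increase the loss. By Step~2, the conditional expected loss is at least
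\[
\begin{cases}
1/2\ \ge\lambda & \text{at level $0$ or at a level above $r$},\\
\{(m-r+1)\delta+1/2-\delta\}/4=\lambda & \text{at a level in }\{1,\ldots,r-1\},\\
\lambda-\delta\psi/4 & \text{at level }r.
\end{cases}
\]
By \eqref{eq:psi}, the excess risk on active samples is at least $\delta/8-\delta/16=\delta/16$. Combining this with \eqref{eq:active} and letting $M\to\infty$ proves the second claim.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:rates}]
For (b), apply Proposition~\ref{pro:lower} with $k=\lceil\max\{1/\beta,T/d\}\rceil$. For (c), take $k=\lceil\max\{T^{2/3},T/d\}\rceil$. Both choices are at most $n/16$, because $n\ge128$, $\beta\ge32/n$ and $T\le\sqrt{n/2}$. The lower bound in (a) is the case $\beta=1$ of (b).

For (d), let $\X=\{*\}\cup(\cZ\times\{0,1\})$, $\cF=\A$ and $\hat f_a=a$. Use the zero-one loss, with loss zero at $*$. This black box ignores its training data and is $0$-stable. Let $Q$ be the point mass at $*$, and let $P'$ be uniform on $2n$ shattered features, whose labels are fixed in advance by independent fair coins. Some $h\in\cH$ has risk zero. With probability at least $1/4$, the test point is informative and its feature is unseen. Every procedure then errs with probability $1/2$.
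\end{proof}

\subsection{Bibliographic Notes}

The dimension $d$ was introduced by \citet{littlestone1988}. Spending a block of rounds at each level of a shattered tree is the idea of the regret lower bound of \citet{bendavid2009}. In our setting all $n$ observations can be reused for validation, and the sparse family of edges limits their information about the current bit to that of $O(k)$ coins.

The rate $\sqrt\beta$ is the classical accuracy of leave-one-out CV for one stable algorithm \citep{bousquet2002}; see also Section~2.3 of \citet{lei2025}. The criterion $\hat\mu$ uses the telescoping principle of multilevel Monte Carlo \citep{giles2008}. Related dyadic decompositions appear in the stability analysis of \citet{bousquet2020}, and \citet{pardeshi2025} correct online loss estimates with differences of successive fits.

\section{Miscellaneous}\label{sec:misc}

\subsection{Choice of the Number of Folds}

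Our lower bounds apply to $K$-fold CV for every $K$, to repeated CV, and to any data-driven choice among them. The upper bounds show that the number of fits worth computing depends on the tuning class.

Fix $\eta$ and $\cH$. When $d<\infty$, about $\sqrt{n\eta}$ fits attain the optimal rate without stability. When $v<\infty=d$ and any model may be returned, a single split and a single fit attain the optimal rate $n^{-1/6}$, so further resampling cannot improve the worst-case order. If the full-sample fit must be returned for such a class, no number of fits gives uniform consistency. Under stability and with $v<\infty$, $O(\log n)$ fits give the rate $\sqrt\beta$ up to logarithmic factors.

\subsection{Scope of the Results}

All guarantees concern expected risk and a benchmark $h$ that does not depend on the sample. They do not bound the risk conditionally on the training data.

The hard instances use very large sample spaces and designed losses. They show what cannot be proved from i.i.d.\ sampling, bounded losses, noise and stability alone. They do not show that a particular practical algorithm is hard to tune. The upper bounds apply to ordinary binary classification, but we have not proved the lower bounds for that restricted setting, where better rates may be possible. The factor $\log^{3/2}n$ in Theorem~\ref{thm:rates}(b), and the exact dependence on $v$ in parts (b) and (c), also remain open.

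\begin{thebibliography}{99}

\bibitem[Alon et~al.(2021)]{alon2021}
N.~Alon, O.~Ben-Eliezer, Y.~Dagan, S.~Moran, M.~Naor, and E.~Yogev. Adversarial laws of large numbers and optimal regret in online classification. In \emph{STOC}, 2021.

\bibitem[Alon et~al.(2022)]{alon2022}
N.~Alon, M.~Bun, R.~Livni, M.~Malliaris, and S.~Moran. Private and online learnability are equivalent. \emph{Journal of the ACM}, 69(4), 2022.

\bibitem[Axelrod et~al.(2022)]{axelrod2022}
B.~Axelrod, S.~Garg, Y.~Han, V.~Sharan, and G.~Valiant. On the statistical complexity of sample amplification. arXiv:2201.04315, 2022.

\bibitem[Bellec(2018)]{bellec2018}
P.~C. Bellec. Optimal bounds for aggregation of affine estimators. \emph{Annals of Statistics}, 46(1):30--59, 2018.

\bibitem[Bellec and Zhang(2021)]{bellec2021}
P.~C. Bellec and C.-H. Zhang. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. \emph{Annals of Statistics}, 49(4), 2021.

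\bibitem[Ben-David et~al.(2009)]{bendavid2009}
S.~Ben-David, D.~P\'al, and S.~Shalev-Shwartz. Agnostic online learning. In \emph{COLT}, 2009.

\bibitem[Blum et~al.(1999)]{blum1999}
A.~Blum, A.~Kalai, and J.~Langford. Beating the hold-out: Bounds for $K$-fold and progressive cross-validation. In \emph{COLT}, 1999.

\bibitem[Boucheron et~al.(2005)]{boucheron2005}
S.~Boucheron, O.~Bousquet, and G.~Lugosi. Theory of classification: A survey of some recent advances. \emph{ESAIM: Probability and Statistics}, 9:323--375, 2005.

\bibitem[Bousquet and Elisseeff(2002)]{bousquet2002}
O.~Bousquet and A.~Elisseeff. Stability and generalization. \emph{Journal of Machine Learning Research}, 2:499--526, 2002.

\bibitem[Bousquet et~al.(2020)]{bousquet2020}
O.~Bousquet, Y.~Klochkov, and N.~Zhivotovskiy. Sharper bounds for uniformly stable algorithms. In \emph{COLT}, 2020.

\bibitem[Cesa-Bianchi et~al.(2012)]{cesa2012}
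N.~Cesa-Bianchi, P.~Gaillard, G.~Lugosi, and G.~Stoltz. Mirror descent meets fixed share (and feels no regret). In \emph{NeurIPS}, 2012.

\bibitem[Dawid(1984)]{dawid1984}
A.~P. Dawid. Statistical theory: The prequential approach. \emph{Journal of the Royal Statistical Society, Series A}, 147:278--292, 1984.

\bibitem[Gastpar et~al.(2024)]{gastpar2024}
M.~Gastpar, I.~Nachum, J.~Shafer, and T.~Weinberger. Fantastic generalization measures are nowhere to be found. In \emph{ICLR}, 2024.

\bibitem[Giles(2008)]{giles2008}
M.~B. Giles. Multilevel Monte Carlo path simulation. \emph{Operations Research}, 56:607--617, 2008.

\bibitem[Han et~al.(2023)]{han2023}
Y.~Han, S.~Jana, and Y.~Wu. Optimal prediction of Markov chains with and without spectral gap. \emph{IEEE Transactions on Information Theory}, 69, 2023.

\bibitem[Hazan and Seshadhri(2009)]{hazan2009}
E.~Hazan and C.~Seshadhri. Efficient learning algorithms for changing environments. In \emph{ICML}, 2009.

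\bibitem[Herbster and Warmuth(1998)]{herbster1998}
M.~Herbster and M.~K. Warmuth. Tracking the best expert. \emph{Machine Learning}, 32:151--178, 1998.

\bibitem[Ito et~al.(1987)]{ito1987}
M.~Ito, A.~Saito, and T.~Nishizeki. Secret sharing scheme realizing general access structure. In \emph{IEEE Globecom}, 1987.

\bibitem[Kim and Barber(2023)]{kim2023}
B.~Kim and R.~F. Barber. Black-box tests for algorithmic stability. \emph{Information and Inference}, 12(4), 2023.

\bibitem[Lei(2025)]{lei2025}
J.~Lei. A modern theory of cross-validation through the lens of stability. arXiv:2505.23592, 2025.

\bibitem[Littlestone(1988)]{littlestone1988}
N.~Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. \emph{Machine Learning}, 2:285--318, 1988.

\bibitem[Luo and Barber(2024)]{luo2024}
Y.~Luo and R.~F. Barber. The limits of assumption-free tests for algorithm performance. arXiv:2402.07388, 2024.

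\bibitem[Maillard et~al.(2021)]{maillard2021}
G.~Maillard, S.~Arlot, and M.~Lerasle. Aggregated hold-out. \emph{Journal of Machine Learning Research}, 22, 2021.

\bibitem[Nachum et~al.(2026)]{nachum2026}
I.~Nachum, R.~Urbanke, and T.~Weinberger. Minimax limits of $k$-fold cross-validation via majority. arXiv:2605.25859, 2026.

\bibitem[Pardeshi et~al.(2025)]{pardeshi2025}
K.~Pardeshi, B.~Wilder, and A.~Singh. OEUVRE: Online unbiased variance-reduced loss estimation. arXiv:2510.22744, 2025.

\bibitem[Peng(2026)]{peng2026}
J.~Peng. Optimal rates for aggregation of affine estimators. arXiv:2609.07166, 2026.

\bibitem[Shamir(1979)]{shamir1979}
A.~Shamir. How to share a secret. \emph{Communications of the ACM}, 22:612--613, 1979.

\bibitem[van~der Vaart et~al.(2006)]{vdv2006}
A.~W. van~der Vaart, S.~Dudoit, and M.~J. van~der Laan. Oracle inequalities for multi-fold cross validation. \emph{Statistics \& Decisions}, 24:351--371, 2006.

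\bibitem[Zhang and Lei(2023)]{zhang2023}
T.~Zhang and J.~Lei. Online estimation with rolling validation: Adaptive nonparametric estimation with streaming data. arXiv:2310.12140, 2023.

\end{thebibliography}
\end{document}
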